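\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\begin{document}
\title{The Measurement Bound for Analog Fountain Compressive Sensing via Random Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given that analog fountain compressive sensing (AFCS) with the sum verification decoder completely recovers a $k$-sparse binary signal of length $n$ from $\mathcal{O}(-n\log(1-k/n))$ measurements. The proof is one union bound over stopping sets. We color the nodes of a candidate set at random and estimate the probability of a single event in two ways, which gives a closed-form bound for small and large sets at once. No density evolution, concentration inequality, or stopping set enumerator is needed. The argument applies to the original matrix ensemble and measurement degree, and to every decoder parameter $T\ge1$. We also show that the statement is false for $T=0$.
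\end{abstract}

\section{Introduction}
\IEEEPARstart{B}{inary} compressive sensing (CS) asks for a vector $\mathbf{b}\in\{0,1\}^n$ with $k$ ones to be recovered from a few real measurements $\mathbf{c}=\mathbf{Gb}$. In the analog fountain compressive sensing (AFCS) scheme of Shirvanimoghaddam, Li, Vucetic, and Yuan \cite{AFCS}, every row of $\mathbf{G}$ has $L$ nonzero entries. The decoder repeatedly resolves a measurement that involves at most $T$ unrecovered ones. With $s=k/n$, the prescribed measurement degree is
\begin{align}
\label{degree}
L=\left\lceil-\frac{T+2}{2\log(1-s)}\right\rceil.
\end{align}
The main result of that paper \cite[Lemma 3]{AFCS} is that $\mathcal{O}(-n\log(1-s))$ measurements suffice for complete reconstruction. The argument given there compares $n$ with the average number of signal elements verified in the first iteration. However, an element verified by several measurements is counted several times, so this comparison does not show that all elements are recovered.

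Decoders of this type are usually analyzed in one of three ways. The first tracks the decoder, for example by density evolution, and needs a concentration result and a separate argument for the last few nodes \cite{Luby,IBLT}. Density evolution has been applied to CS in \cite{ZP,Li}, and in \cite{Karimi} to a group testing decoder with the same peeling rule as ours. The second way counts the sets on which the decoder can stall, called stopping sets, by generating functions, and then estimates the coefficients \cite{Di,OVZ}.

The third way, which is the shortest we know, is a union bound over the possible neighborhoods of a stopping set. It is used for small sets in \cite{IBLT}, and underlies the expansion proof of Bakshi \emph{et al.} \cite{SHOFA}. However, it needs lightly loaded measurements, and (\ref{degree}) does not let us choose the load. For example, let $T=1$ and let $B=n/L$ measurements partition the signal. A stopping set of even size $j$ lies within $j/2$ of them, and the union bound for this event is $\binom{B}{j/2}(\frac{j}{2B})^j$. For small $s$ we have $B\approx2k/3$, and at $j=k$ the bound is about $e^{0.13B}$. Since it exceeds one, further partitions do not help.

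In this paper, we replace these estimates by one inequality, Lemma \ref{color}, which remains useful for sets of every size at the prescribed load. The reduction to stopping sets is standard \cite{Di}. Estimating an auxiliary random event in two ways is the idea behind double sampling \cite{HW} and the Clarkson--Shor method \cite{CS}, and a related two-sided count of empty bins appears in \cite[Sec. 4]{FLOS}. We are not aware of an earlier use of the particular coloring below. No result from these works is assumed. The price of the short proof is a large absolute constant, which we have not optimized.

As for notation, vectors and matrices are set in boldface, sets in calligraphic letters, and $\log$ is the natural logarithm. The signal is arbitrary but fixed, and the matrix is random.

Section II describes the scheme, and Section III states the coloring lemma and the measurement bound. Section IV discusses the range of the parameters, and Section V concludes. The main proof is in Appendices A and B.

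\section{The AFCS Model}
Fix $T\ge1$ and $1\le k<n$, and let $L$ be given by (\ref{degree}). The construction needs $L\le n$, which is automatic for $k>T$ by (\ref{load}) below. We call the $n$ signal elements \emph{nodes}, and identify a row of $\mathbf{G}$ with the set of $L$ nodes on which it is nonzero.

\subsection{Generation of the Measurement Matrix}
Rows are generated one after another, each by $L$ draws. A draw is uniform among the nodes that have been used least often and are not yet in the current row. Write all draws in one list, and cut the list into segments of length $n$, called \emph{passes}. Each pass is a permutation of the nodes. A row that lies entirely within a pass is an \emph{inner row} of that pass.

We do not assume that $L$ divides $n$. A pass may therefore begin with $h<L$ positions, its \emph{head}, that complete an earlier row. It may also end with fewer than $L$ positions that start a new row. Given the earlier passes, the set $\mathcal{H}$ of nodes in the head is a uniform $h$-subset of the $n-L+h$ nodes not already in that row. Hence, for every set $\mathcal{A}$ of nodes,
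\begin{align}
\label{head}
\Pr[\mathcal{A}\subseteq\mathcal{H}]\le\left(\frac{h}{n-L+h}\right)^{|\mathcal{A}|}\le\left(\frac{L}{n}\right)^{|\mathcal{A}|},
\end{align}
and the final bound is trivial if the head is empty. Given the head as well, the other nodes fill the rest of the pass in uniformly random order.

\subsection{The Sum Verification Decoder}
The nonzero entries of a row are distinct members of a weight set whose subset sums are all different \cite[Sec. II-B]{AFCS}. After the verified nodes are subtracted, a measurement equals the total weight of its unverified ones. A table lookup thus tells whether the row has at most $T$ unverified ones and, if so, which they are. In that case the decoder verifies every node of the row. It stops when no row with an unverified node qualifies. The order of the steps is immaterial, since verifying a node never increases the number of unverified ones in a row.

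Let $m$ be the least number of rows from which the decoder verifies all $n$ nodes. Every node must lie in some row, so $m\ge n/L$.

\section{Analysis of the Sum Verification Decoder}
In this section, we first reduce decoding failure to an event about sets of nodes. We then bound the probability of this event and obtain the number of measurements.

\subsection{Probability of a Stopping Set}
We say that a set $\mathcal{S}$ of nodes \emph{blocks} a pass if each inner row of the pass contains either no node of $\mathcal{S}$ or more than $T$ of them.

Suppose that the decoder fails on the first $\lceil dn/L\rceil$ rows, where $d\ge1$ is an integer, and let $\mathcal{S}$ be the set of ones left unverified. Each of these rows that has an unverified node contains more than $T$ nodes of $\mathcal{S}$. There is such a row, because the first pass covers all nodes. Thus, \emph{failure implies that some set of more than $T$ ones blocks each of the first $d$ passes.} The following lemma bounds the probability of blocking one pass.

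\begin{lemma}
\label{color}
Let $\mathcal{S}$ be a fixed set of $j$ nodes, and suppose that
\begin{align}
\label{pdef}
p\triangleq\left(\frac{j}{T+1}+3\right)\frac{L}{n}\le1.
\end{align}
Given the earlier passes, $\mathcal{S}$ blocks the next pass with probability at most $(2p-p^2)^{j/2}$.
\end{lemma}

Appendix A contains the proof. The quantity $2p-p^2$ is of order $p$ when $p$ is small, and it is below one for every $p<1$. These two properties let one formula handle both small and large sets.

\subsection{The Required Number of Measurements}
Summing over the subsets of the support gives the main result (see Appendix B).

\begin{theorem}
\label{main}
Let $T\ge1$ and $105(T+1)\le k<n$. For every binary signal with $k$ ones and every integer $d\ge1200$,
\begin{align}
\label{tail}
\Pr\left[m>\left\lceil\frac{dn}{L}\right\rceil\right]\le\frac{0.995^{\,d-1200}}{k}.
\end{align}
In particular, with probability at least $1-1/k$,
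\begin{align}
\label{order}
\frac{n}{L}\le m\le1-\frac{2400}{T+2}\,n\log(1-s).
\end{align}
Moreover, $\mathbb{E}[m]\le1+1201\,n/L$.
\end{theorem}

Thus $m=\mathcal{O}(-n\log(1-s))$, both with high probability and on average. The constants do not depend on $n$, $s$, or $T$, so the theorem covers linear and sublinear sparsity alike.

\section{Range of the Parameters}
In this section, we examine the two hypotheses of Theorem \ref{main} and its constant. Nothing here is used in the proof of the theorem.

\subsection{A Bounded Number of Ones}
For a given $T$, the condition $k\ge105(T+1)$ is no restriction when $k\to\infty$. The following lemma, proved in Appendix C, covers the finitely many remaining values of $k$.

\begin{lemma}
\label{bounded}
For fixed $T\ge1$ and fixed $k$, $\mathbb{E}[m]$ stays bounded as $n\to\infty$.
\end{lemma}

Since $-n\log(1-s)\ge k$, it follows that for each $T\ge1$ we have $\mathbb{E}[m]=\mathcal{O}(-n\log(1-s))$ as $n\to\infty$, uniformly over all $k$.

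\subsection{The Case $T=0$}
The decoder in \cite{AFCS} is also defined for $T=0$, but the bound is false in that case. The decoder then verifies only zeros, so it never finishes. Declaring every unverified node to be a one does not repair this. The output would depend only on which measurements vanish, so a matrix with $r$ rows would recover at most $2^r$ signals. The ensemble is invariant under relabeling of the nodes, so each signal would be recovered with probability at most $2^r/\binom{n}{k}\le2^rs^k$. Success with probability $1/2$ would then need $r\ge k\log_2(1/s)-1$, which is not $\mathcal{O}(-n\log(1-s))$ as $s\to0$.

\subsection{The Constant}
No constant is stated in \cite[Lemma 3]{AFCS}, but its argument ends with $m\le-2en\log(1-s)/(T+2)$. Our constant is much larger and is not meant as a design value. The value $2e$, however, does not in general give complete recovery with probability tending to one.

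To see this, take $T=1$, $s=0.1$, and $n$ a multiple of $150$. Then $L=15$, the passes are independent, and the expression above is less than $2.9n/L$. Each of the last $n/10$ nodes of the third pass lies in only two of the first $2.9n/L$ rows. Let $Z$ count the pairs of ones among these nodes that share both rows. Such a pair is never verified. We have $\mathbb{E}[Z]\sim\binom{k}{2}10^{-2}(14/n)^2\to0.0098$. Two distinct pairs are both counted with probability $\mathcal{O}(n^{-4})$, so $\mathbb{E}[Z^2]=\mathcal{O}(1)$. Hence $\Pr[Z>0]\ge\mathbb{E}[Z]^2/\mathbb{E}[Z^2]$ stays bounded away from zero.

\section{Conclusion}
In this paper, we proved that the sum verification decoder with any $T\ge1$ completely reconstructs a sparse binary signal from $\mathcal{O}(-n\log(1-s))$ AFCS measurements. A random two-coloring bounded the probability that a set blocks one pass, and a union bound finished the proof. The argument kept the prescribed measurement degree and the lowest-degree selection rule, and it required no divisibility assumption.

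\appendices
\section{Proof of Lemma \ref{color}}
Condition on the earlier passes throughout, and let $P$ be the probability that $\mathcal{S}$ blocks the next pass. Independently of each other and of the matrix, color the nodes of $\mathcal{S}$ blue with probability $p$ and red with probability $q=1-p$. Let $E$ be the following event:
\begin{quote}
At most $j/(T+1)$ inner rows of the pass contain a blue node, and every inner row that contains a red node also contains a blue node.
\end{quote}

\emph{Choosing the pass first.} If $\mathcal{S}$ blocks the pass, it meets at most $j/(T+1)\le j/2$ inner rows. These rows are disjoint, and each has at least two nodes of $\mathcal{S}$. Each therefore receives a blue node with probability at least $1-q^2$, independently of the others. Hence
\begin{align}
\label{lower}
\Pr[E]\ge P\,(1-q^2)^{j/2}.
\end{align}

\emph{Choosing the colors first.} Fix the set $\mathcal{R}$ of red nodes, and reveal the head and the positions of the blue nodes. If more than $j/(T+1)$ inner rows contain a blue node, then $E$ fails. Otherwise, let $\mathcal{V}$ be the set of positions that lie in one of those rows or in no inner row. It contains every revealed position, and
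\begin{align}
\nonumber|\mathcal{V}|\le\left(\frac{j}{T+1}+2\right)L=pn-L.
\end{align}
For $E$ to occur, all red nodes outside the head must fall in $\mathcal{V}$. Reveal their positions one at a time. If the $i$ positions revealed so far all lie in $\mathcal{V}$, then the next does so with probability $(|\mathcal{V}|-i)/(n-i)\le|\mathcal{V}|/n\le p-L/n$. Summing over the possible sets $\mathcal{A}=\mathcal{R}\cap\mathcal{H}$ and using (\ref{head}), we get
\begin{align}
\nonumber\Pr[E\mid\mathcal{R}]\le\sum_{\mathcal{A}\subseteq\mathcal{R}}\left(\frac{L}{n}\right)^{|\mathcal{A}|}\left(p-\frac{L}{n}\right)^{|\mathcal{R}|-|\mathcal{A}|}=p^{|\mathcal{R}|}.
\end{align}
Averaging over the colors gives
\begin{align}
\label{upper}
\Pr[E]\le(p+qp)^j=(1-q^2)^j.
\end{align}

By (\ref{lower}) and (\ref{upper}), $P\le(1-q^2)^{j/2}=(2p-p^2)^{j/2}$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{main}}
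Since $-\log(1-s)=\sum_{i\ge1}s^i/i\ge\sum_{i\ge1}s^i/2^{i-1}=s/(1-s/2)$, the degree (\ref{degree}) satisfies
\begin{align}
\label{load}
\frac{kL}{n}=sL\le s+\frac{T+2}{2}\left(1-\frac{s}{2}\right)\le\frac{7}{8}(T+1).
\end{align}
The last inequality is linear in $s$, and it holds at $s=0$ and $s=1$ because $T\ge1$.

Let $T+1\le j\le k$. By (\ref{load}) and $k\ge105(T+1)$, the number $p$ in (\ref{pdef}) satisfies
\begin{align}
\nonumber p\le\frac{7}{8}\cdot\frac{j+3(T+1)}{k}\le\min\left\{\frac{7j}{2k},\,0.9\right\},
\quad\text{so}\quad
2p-p^2\le\min\left\{\frac{7j}{k},\,0.99\right\}.
\end{align}
Apply Lemma \ref{color} to the first $d$ passes in turn, using the bound $7j/k$ for four passes and the bound $0.99$ for the others. There are $\binom{k}{j}\le(ek/j)^j$ sets of $j$ ones, so the reduction in Section III-A gives
\begin{align}
\nonumber\Pr\left[m>\left\lceil\frac{dn}{L}\right\rceil\right]
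\le\sum_{j=T+1}^{k}\left[\frac{ek}{j}\left(\frac{7j}{k}\right)^2 0.99^{\,d/2-2}\right]^j
=\sum_{j=T+1}^{k}\left(\frac{xj}{k}\right)^j
\le\frac{1}{k}\sum_{j\ge1}jx^j,
\end{align}
where $x=49e\cdot0.99^{\,d/2-2}$. From $0.99^{598}<e^{-6}$, $49e^{-5}<1/3$, and $\sqrt{0.99}<0.995$, we have $3x\le0.995^{\,d-1200}\le1$. Thus $\sum_{j\ge1}jx^j=x/(1-x)^2\le3x$, which proves (\ref{tail}).

Taking $d=1200$ and using $1/L\le-2\log(1-s)/(T+2)$ gives (\ref{order}). Finally, summing (\ref{tail}) over $d$ shows that the least $d\ge1200$ with $m\le\lceil dn/L\rceil$ has mean at most $1200+200/k\le1201$. This gives the bound on $\mathbb{E}[m]$.\hfill$\blacksquare$

\section{Proof of Lemma \ref{bounded}}
Here $L/n\to\lambda\triangleq(T+2)/(2k)$, so it is enough to bound the expected number of passes. If $k\le T$, one pass suffices. Otherwise $0<\lambda\le3/4$, and we take $n$ large.

Fix a nonempty set $\mathcal{S}$ of ones, and let $X_a$ record the positions of its nodes in pass $a$. Given all earlier passes, the law of $X_{a+1}$ depends only on $X_a$. Whatever the past, the head avoids $\mathcal{S}$ with probability at least $((n-L-k)/n)^k\ge9^{-k}$. On this event the nodes of $\mathcal{S}$ are placed uniformly outside the head. Two copies of the chain can therefore be coupled to merge with probability at least $9^{-k}$ at each step. So, given the first $a$ passes, the law of $(X_{a+D},X_{a+D+1})$ is within $(1-9^{-k})^D$ of its unconditional law in total variation.

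By symmetry, the first row that starts in pass $a+D$ is unconditionally a uniform $L$-set. The probability that it contains exactly one node of $\mathcal{S}$ tends to $|\mathcal{S}|\lambda(1-\lambda)^{|\mathcal{S}|-1}$, so it is at least some constant $c>0$. Choose $D$ with $(1-9^{-k})^D\le c/2$. Then each stretch of $D+1$ passes contains such a row with conditional probability at least $c/2$. The expected wait for one is at most $2(D+1)/c$ passes.

Once the first pass is complete and each of the fewer than $2^k$ sets $\mathcal{S}$ has such a row, the decoder succeeds. Indeed, after a failure the unverified ones would form a nonempty set that no row meets in exactly one node. Adding the expected waits proves the lemma.\hfill$\blacksquare$

\end{document}
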